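# Order of Presentation and Convergence of Learning in ART1

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the convergence time of ART1 depends on the order of presentation, and whether shuffling shortens it. We assume fast learning, a small parameter $L$, and enough category nodes. Let the $N$ input patterns $I$ fall into $m$ classes according to the value of $\lceil\rho|I|\rceil$, where $0<\rho<1$ is the vigilance. For prescribed class sizes and unrestricted dimension, we determine the worst-case convergence time exactly for every presentation sequence. A single list is the worst for all sequences at once. After one random shuffle, every list needs fewer than $1+mN/(m+N)$ list presentations on average. In the worst case, reshuffling before each presentation is never better, and no schedule that ignores the contents of the patterns is better to first order as $m\to\infty$. Finally, for each fixed $0<\rho<1$ there are lists of polynomially many $M$-bit patterns that need $(\rho-o(1))M$ presentations in almost every order, while no list needs more than $\lceil\rho(M-1)\rceil$ in any order.

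## 1 Introduction

The ART1 network of Carpenter and Grossberg (1987) sorts binary patterns into categories, each represented by a template. Georgiopoulos, Heileman, and Huang (1990) proved that, with fast learning and a small parameter $L$, it learns any list of $M$-bit patterns within $M-1$ list presentations. Their bound holds in every order, even if the order changes between presentations. They illustrated it with two examples, one needing $M-1$ presentations and the other needing only one.

Those two examples use the same list and differ only in its order. This raises a question that an order-independent bound cannot answer. Which feature of the order governs the convergence time, and is slow convergence an accident that shuffling would remove?

We answer this question under the same assumptions, for every vigilance $0<\rho<1$. Group the patterns by the least overlap with a template that they will accept. In the worst case over lists with given group sizes, learning ends exactly when the network has seen all patterns of the first group, then all patterns of the second, and so on. This description gives the exact worst-case distribution of the convergence time after one shuffle, and shows that further shuffling cannot improve it.

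We then fix the dimension $M$. The slow example of the 1990 paper is learned twice as fast, on average, once it is shuffled. Other lists, however, are asymptotically as slow in almost every order as any list can be in its worst order.

Section 2 contains the model, two examples, and a comparison with earlier work. Section 3 contains the results and their proofs, and Section 4 concludes.

## 2 Model — Preliminaries

We identify patterns and templates with subsets of $\{1,\dots,M\}$ and write $\beta=L-1$. With fast learning, ART1 reduces to the following procedure (Carpenter and Grossberg 1987; see also Brito da Silva et al. 2019).

When a pattern $I$ is presented, a committed node with template $V$ receives, up to a common factor, the input
$$\frac{|I\cap V|}{\beta+|V|}.$$
An uncommitted node receives a positive input of at most $|I|/(\beta+M)$. Nodes are searched in order of decreasing input, with ties broken by any fixed rule. A committed node *passes* the vigilance test if $|I\cap V|\ge\rho|I|$, and an uncommitted node always passes. The first node to pass *codes* $I$. Its template becomes $I\cap V$, or $I$ if the node was uncommitted. Below, "template" always means the template of a committed node. A pattern has *direct access* if the first node searched codes it.

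We assume throughout:

**A1:** The network follows this procedure, all nodes are initially uncommitted, and $0<\rho\le1$.

**A2:** $0<\beta\le|I|^{-1}$ for every pattern $I$ of the list.

**A3:** The list consists of $N$ distinct patterns, each with $1\le|I|\le M-1$.

**A4:** An uncommitted node is always available.

Our constructions work for every value of $L$, every choice of inputs to uncommitted nodes, and every tie-breaking rule allowed above. Logarithms are natural.

A *trial* is the presentation of one pattern. A *presentation sequence* is an infinite sequence of trials in which every pattern occurs infinitely often. A *learning trial* is one that commits a node or changes a template. Let $S$ be the index of the last learning trial, which exists by Theorem 1 below, and put
$$Q=\lceil S/N\rceil .$$
When the sequence is made of complete list presentations, $Q$ is the number of them needed for self-stabilization.

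The *threshold* of $I$ is $\theta(I)=\lceil\rho|I|\rceil$. Let $\theta_1<\dots<\theta_m$ be the thresholds that occur in the list. The *class* $G_k$ consists of the $n_k$ patterns with threshold $\theta_k$, and $(n_1,\dots,n_m)$ is the *profile* of the list. Note that $m\le\lceil\rho(M-1)\rceil$. We will also use the fact that a pattern of size $\lfloor j/\rho\rfloor$ has threshold $j$, for every positive integer $j$.

Given a presentation sequence, define the *collection times* by $\tau_0=0$ and
$$\tau_k=\min\{t:\text{ every member of }G_k\text{ occurs among trials }\tau_{k-1}+1,\dots,t\}.$$
The same definition applies to any ordered family of disjoint nonempty groups of patterns. We call a list *extremal* if its classes satisfy $S=\tau_m$ for every presentation sequence.

A *blind schedule* numbers the patterns by a uniformly random bijection with $\{1,\dots,N\}$. It then presents them according to a sequence of numbers chosen independently of that bijection, in which every number occurs infinitely often. Two cases are of particular interest. A *single shuffle* repeats one uniformly random order forever. *Reshuffling* uses an independent uniformly random order for each list presentation. Sampling with replacement is also blind, as is reversing a random order after every pass.

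We now give two examples. Both use the list of Georgiopoulos et al. (1990), in which $\rho=1$, $I_1\subset\dots\subset I_{M-1}$, and $|I_k|=k$. Every template is then a pattern of the list. Presenting $I_k$ changes nothing if $I_k$ is already a template. Otherwise it overwrites the smallest larger template, or commits a node if there is none. This is the rule of patience sorting (see Aldous and Diaconis 1999).

This list is extremal. Indeed, every $I_k$ is a template once learning has ended. Immediately after the last creation of the template $I_k$, there is no template $I_{k+1}$. The last creations therefore occur in increasing order of $k$, so $S\ge\tau_m$. Theorem 1 gives the reverse inequality.

In the first example, the list is presented repeatedly in a fixed order. Then
$$Q=1+\#\{k: I_{k+1}\text{ precedes }I_k\}.$$
Decreasing and increasing order give the two known values $M-1$ and $1$. A single shuffle gives the mean value $M/2$.

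In the second example, the list is reshuffled. Suppose a list presentation begins with at least $j$ patterns still to be collected. It collects at least $j$ of them exactly when the next $j$ occur in increasing order, which has probability $1/j!$. Since $\sum_{j\ge1}1/j!=e-1$, the law of large numbers gives
$$Q/M\longrightarrow 1/(e-1)=0.5819\ldots$$
in probability. On this list, reshuffling is about 16 percent slower than shuffling once.

The closest earlier result is that of Georgiopoulos et al. (1991), who sharpened their first bound to the number of distinct pattern sizes. In particular, $N$ presentations suffice for small $L$, as Carpenter and Grossberg had conjectured. Georgiopoulos et al. (1992) showed that the conjecture fails for certain large $L$. These upper bounds do not distinguish between orders, and we know of no earlier analysis of the convergence time of ART1 in random order.

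Our upper bound T1 is a modest refinement of the induction on pattern size used in that work. The main contributions are the two constructions, in T2 and Theorem 3, and their consequences for shuffling. Two probabilistic ingredients have precedents. The relation between descents and sums of uniform variables, which underlies the case $n_k=1$ of T3, is classical (Tanny 1973). Lemma 2 adapts to groups of arbitrary size the block argument of Hunter (2021), who showed that a word of length $(1/2-\epsilon)N^2$ on $N$ letters contains only an exponentially small fraction of the permutations of those letters as subsequences.

## 3 Results

We begin with three lemmas. The first is the known priority of subset templates (Carpenter and Grossberg 1987, Theorem 7; Georgiopoulos et al. 1990, Lemma 1). Say that $I$ is *covered* if there is a template $V\subseteq I$ with $|V|\ge\theta(I)$.

**Lemma 1.** *A trial is a learning trial if and only if the presented pattern is not covered. A covered pattern has direct access.*

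*Proof.* Templates are nonempty because $\rho>0$. A subset template of size $v$ receives the input $v/(\beta+v)$, which increases with $v$ and is at least $1/(1+\beta)$. Every other node receives at most $|I|/(\beta+|I|+1)$. For a committed node this holds because $|V|\ge|I\cap V|+1$, and for an uncommitted node because $M\ge|I|+1$. This bound is less than $1/(1+\beta)$, since $\beta(|I|-1)<1$.

A covered pattern is therefore coded at once by a largest subset template, and nothing changes. Conversely, if nothing changes, the coding template is a subset of $I$ that passed the vigilance test. □

In particular, after trial $S$ every pattern has direct access to a stable template.

The second lemma bounds how quickly a blind schedule can collect groups of patterns. We use the inequality of Hoeffding (1963): a sum of $r$ independent variables with values in $[0,1]$ falls below its mean by $x$ or more with probability at most $\exp(-2x^2/r)$, and likewise above.

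**Lemma 2.** *There is an absolute constant $\kappa$ with the following property. In a list of $N$ patterns, take $m\ge2$ disjoint nonempty groups of sizes $n_1,\dots,n_m$, not necessarily exhausting the list. Put $\mu=\sum_k n_k/(n_k+1)$. Under any blind schedule, with probability at least $1-2m^{-2}$,*
$$\tau_m\ge N\left(\mu-\kappa\,m^{3/4}\sqrt{\log m}\right).$$

*Proof.* Condition on the sequence of numbers, so that only the numbering is random. Put $K=\lceil m^{1/4}\rceil$ and $r=\lceil m^{1/2}\rceil$. Trim each group to at most $K$ members. This does not increase $\tau_m$, and it lowers $\mu$ by at most $m/K\le m^{3/4}$. We may thus assume that all $n_k\le K$.

Divide the groups into $\lfloor m/r\rfloor$ blocks of $r$ consecutive groups, ignoring the remainder. For a block $J$, let $\mu_J$ be its contribution to $\mu$. For a fixed $t$, let $D(J,t)$ be the number of trials needed to collect its groups in order, starting after trial $t$.

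Reveal the numbers assigned to the groups of $J$, one group at a time. When group $k$ is reached, the count $N_k$ of numbers not yet revealed is deterministic and is at least $N-rK$. Rank these numbers by their first occurrence after the preceding group was completed, or after $t$ for the first group.

Given everything revealed so far, the ranks of group $k$ form a uniform $n_k$-subset of $\{1,\dots,N_k\}$. Its largest element $R_k$ is a lower bound on the number of trials spent on that group. The $R_k$ are independent, lie in $[0,N]$, and satisfy
$$\mathbb E R_k=(N_k+1)\frac{n_k}{n_k+1}\ge N\frac{n_k}{n_k+1}-rK .$$
Hence, except with probability $m^{-4}$,
$$D(J,t)\ge N\mu_J-r^2K-N\sqrt{2r\log m}. \tag{3.1}$$
With probability at least $1-2m^{-2}$, inequality (3.1) holds for all blocks and all $t\in\{0,N,\dots,mN\}$. Suppose that it does.

If $\tau_m>mN$, there is nothing to prove. Otherwise every block starts by trial $mN$. Starting earlier cannot make a block finish later, so rounding its starting time down to a multiple of $N$ loses at most $N$ in (3.1). Summing over the blocks and using $N\ge m$, we obtain
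$$\frac{\tau_m}{N}\ge\mu-r-rK-\frac mr\left(1+\sqrt{2r\log m}\right).$$
The subtracted terms are $O(m^{3/4}\sqrt{\log m})$. □

The third lemma supplies the sets used in Theorem 3.

**Lemma 3.** *Fix $0<\rho<1$ and $0<\epsilon<\rho/2$. There is $\delta>0$ such that the following holds for all large $d$ and all integers $0\le g\le\sqrt d$. Put $a=\lceil\epsilon d\rceil$ and $b=\lfloor(\rho-\epsilon)d\rfloor$. There are subsets $F_{a-1},\dots,F_b$ and $H_a,\dots,H_b$ of $\{1,\dots,d\}$ such that*

*(i) $|F_j|=j$, $\;|H_j|=\lfloor j/\rho\rfloor-g$, and $F_{j-1}\cup F_j\subseteq H_j$;*

*(ii) $|F_i\cap F_j|\le\rho\min(i,j)-\delta d$ for $i\ne j$;*

*(iii) $|F_i\cap H_j|\le j-\delta d$ for $i\notin\{j-1,j\}$.*

*Proof.* Since $2-1/\rho<\rho$, we can choose $\gamma$ with
$$\max(2-1/\rho,\ \rho-\epsilon)<\gamma<\rho .$$
Put $p_j=j/d$, so that $\epsilon/2\le p_j<\gamma$. We first choose random sets, treating the $d$ coordinates independently.

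For one coordinate, let $\xi_j$ indicate membership in $F_j$. Let $(\xi_j)$ be a Markov chain with $\Pr(\xi_{a-1}=1)=p_{a-1}$ and
$$\Pr(\xi_j=1\mid\xi_{j-1}=1)=\gamma,\qquad \Pr(\xi_j=1\mid\xi_{j-1}=0)=\frac{p_j-\gamma p_{j-1}}{1-p_{j-1}}.$$
Then $\Pr(\xi_j=1)=p_j$, and both displayed probabilities lie in $[0,\gamma]$. The coordinate belongs to $F_{j-1}\cup F_j$ with probability
$$q_j=p_j+(1-\gamma)p_{j-1}\le(2-\gamma)p_j<p_j/\rho. \tag{3.2}$$
If it does, place it in $H_j$. If it does not, place it in $H_j$ according to an independent coin with success probability
$$\frac{p_j/\rho-q_j}{1-q_j}\le \frac{p_j}{\rho}\le1-\frac\epsilon\rho .$$
It then belongs to $H_j$ with probability $p_j/\rho$.

Whatever the past of the chain and the outcomes of the coins, the next state is $1$ with probability at most $\gamma$. The probability that the coordinate belongs to each of the following sets is therefore bounded as shown:
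$$\begin{array}{lll}
F_i\cap F_j, & i\ne j: & \gamma\min(p_i,p_j),\\[2pt]
F_i\cap H_j, & i>j: & (\gamma/\rho)\,p_j,\\[2pt]
F_i\cap H_j, & i\le j-2: & p_i\left(1-(1-\gamma)^2\epsilon/\rho\right).
\end{array}$$
The last line excludes the event that $\xi_{j-1}=\xi_j=0$ and the coin fails. Thus (ii) and (iii) hold in expectation, with a margin proportional to $d$.

By Hoeffding's inequality and a union bound, there is an outcome in which all these intersections, and all the sets $F_j$, $H_j$, and $F_{j-1}\cup F_j$, have sizes within $d^{2/3}$ of their means. Change at most $d^{2/3}$ coordinates of each $F_j$ to make its size exactly $j$. Enlarge $H_j$ to contain the new $F_{j-1}\cup F_j$.

The size of $H_j$ now differs by $O(d^{2/3})$ from the target $\lfloor j/\rho\rfloor-g$. The target is less than $d$, and by (3.2) it exceeds $|F_{j-1}\cup F_j|$ for large $d$. We can therefore reach it by adding or deleting $O(d^{2/3})$ coordinates outside that union. This gives (i). Every intersection has changed by $O(d^{2/3})$, so (ii) and (iii) hold for a suitable $\delta$. □

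Our first theorem identifies the feature of the order that governs convergence.

**Theorem 1.** *Under assumptions A1–A4:*

**T1:** *For every list and every presentation sequence, $S\le\tau_m$.*

**T2:** *If $0<\rho<1$, then for every profile $(n_1,\dots,n_m)$ there is, in some dimension $M$, a list with that profile for which $S=\tau_m$ for every presentation sequence.*

*Proof of T1.* We show by induction that after trial $\tau_k$ all patterns in $G_1,\dots,G_k$ remain covered forever. Assume this for $k-1$, and let $I\in G_k$.

The pattern $I$ is presented at a trial in $(\tau_{k-1},\tau_k]$. The node that codes it is left with a subset of $I$ of size at least $\theta_k$. By Lemma 1 and the induction hypothesis, every later change to this node is made by a pattern of threshold at least $\theta_k$. The vigilance test then ensures that its template remains a subset of $I$ of size at least $\theta_k$. This completes the induction, and Lemma 1 excludes learning after trial $\tau_m$. □

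The proof of T2 has three steps.

**Step 1. The list.** Choose a large integer $c_1$, put $s_1=c_1+n_1-1$, and define for $k<m$
$$s_{k+1}=\left\lfloor\frac{c_k+1}{\rho}\right\rfloor,\qquad c_{k+1}=s_{k+1}-n_{k+1}+1 .$$
As $c_1\to\infty$, we have $s_k/c_k\to1$ and $c_{k+1}/c_k\to1/\rho>1$. We may therefore fix $c_1\ge2$ so that $\lceil\rho s_1\rceil\le c_1$ and, for all $k<m$,
$$c_{k+1}\ge c_k+n_k,\qquad \frac{c_k}{c_k+2}>\frac{s_k}{c_{k+1}}. \tag{3.3}$$
Put $M=2s_m$, $C_k=\{1,\dots,c_k\}$, and $E_k=\{c_k+1,\dots,c_k+n_k\}$. The list consists of the patterns
$$I_{k,z}=C_k\cup(E_k\setminus\{z\}),\qquad 1\le k\le m,\quad z\in E_k .$$
The pattern $I_{k,z}$ has size $s_k$. The thresholds satisfy $\theta_k\le c_k$ and $\theta_{k+1}=c_k+1$, so the list has the required profile.

**Step 2. The effect of one trial.** A template has *type* $k$ if it equals $C_k\cup X$ for a proper subset $X$ of $E_k$. It is *open* if $X\neq\emptyset$ and *closed* otherwise. We claim that every template has a type, and that there is at most one template of each type.

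Suppose this holds when $I_{k,z}$ is presented. Templates of type below $k$ are subsets of the pattern. Among them, exactly an open template of type $k-1$ passes the vigilance test. Templates of type above $k$ are proper supersets of the pattern. There are three cases.

(a) There is an open template of type $k-1$, or a template of type $k$ that omits $z$. The pattern is covered, and nothing changes.

(b) Case (a) does not apply, and there is a template $V$ of type $k$. It contains $z$, passes the vigilance test, and receives the input
$$\frac{|V|-1}{\beta+|V|}\ge\frac{c_k}{c_k+2}\ge\frac12 .$$
By (3.3), this exceeds the input to every superset template. An uncommitted node receives less than $1/2$. Hence $V$ codes the pattern and loses $z$.

(c) Neither case applies. The template of lowest type above $k$ is replaced by $I_{k,z}$. If there is no such template, a node is committed to $I_{k,z}$. In either event a template of type $k$ is created.

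Each case preserves the claim.

**Step 3. The last learning trial.** By T1, learning ends, and from then on case (a) applies to every pattern. Induction on $k$ shows that the final templates are $C_1,\dots,C_m$: when there is no open template of type $k-1$, the template of type $k$ must exist and omit every $z\in E_k$.

Let $u_k$ be the last trial at which case (c) creates a template of type $k$. That node keeps type $k$ forever. Let $f_k\ge u_k$ be the trial at which its template becomes closed. Each $z\in E_k$ was either omitted at trial $u_k$ or removed later in case (b). Both require the pattern $I_{k,z}$. Hence every member of $G_k$ occurs in $[u_k,f_k]$.

For $k<m$, case (c) shows that no template of type $k+1$ exists immediately after trial $u_k$. Case (a) prevents one from being created while the template of type $k$ is open. Therefore $u_{k+1}>f_k$. It follows by induction that $f_k\ge\tau_k$, and so $S\ge f_m\ge\tau_m$. Together with T1, this proves T2. □

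Since one list is the worst for all sequences, we can now compare schedules directly. For a profile $(n_1,\dots,n_m)$, let $B_1,\dots,B_m$ be independent variables with $\Pr(B_k\le x)=x^{n_k}$ for $0\le x\le1$. Put
$$Q^*=\lceil B_1+\dots+B_m\rceil,\qquad \mu=\sum_{k=1}^m\frac{n_k}{n_k+1}.$$

**Theorem 2.** *Under assumptions A1–A4, consider a list with this profile.*

**T3:** *Under a single shuffle, $\Pr(Q>t)\le\Pr(Q^*>t)$ for every $t$, with equality if the list is extremal. In particular,*
$$\mathbb EQ<1+\mu\le1+\frac{mN}{m+N},$$
*and $\mathbb EQ\ge\mu$ for an extremal list.*

**T4:** *If the list is extremal, then under reshuffling $\Pr(Q>t)\ge\Pr(Q^*>t)$ for every $t$.*

**T5:** *If the list is extremal and $m\ge2$, then under every blind schedule $Q\ge\mu-\kappa m^{3/4}\sqrt{\log m}$ with probability at least $1-2m^{-2}$.*

*Proof of T3.* Give each pattern $I$ an independent uniform variable $U_I\in(0,1)$, and present it at the real times $U_I,U_I+1,U_I+2,\dots$. This realizes a single shuffle. Let $\sigma_k$ be the real time of trial $\tau_k$, with $\sigma_0=0$. Then $\lceil\tau_m/N\rceil=\lceil\sigma_m\rceil$, and almost surely
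$$\sigma_k-\sigma_{k-1}=\max_{I\in G_k}\big((U_I-\sigma_{k-1})\bmod 1\big).$$
The time $\sigma_{k-1}$ depends only on the variables of earlier classes. Given those variables, the right side is the maximum of $n_k$ independent uniform variables. The increments are therefore independent and distributed as the $B_k$.

The comparison with $Q^*$ now follows from T1 and the definition of an extremal list. Finally, $\mathbb EB_k=n_k/(n_k+1)$, and concavity of $x/(x+1)$ gives $\mu\le mN/(m+N)$. □

*Proof of T4.* Present each pattern at an independent uniform time in each of the intervals $(0,1),(1,2),\dots$. This realizes reshuffling. Define $\sigma_k$ as before, and condition on all presentation times of $G_1,\dots,G_{k-1}$.

The waiting times after $\sigma_{k-1}$ for the members of $G_k$ are then independent. Each is at most $x$ with probability at most $x$, because the expected number of occurrences of a pattern in an interval of length $x$ is $x$. Thus the conditional distribution function of $\sigma_k-\sigma_{k-1}$ is at most the distribution function $\Phi_k$ of $B_k$. By induction on $k$, and since $\Phi_k$ is nondecreasing,
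$$\Pr(\sigma_k\le x)\le\mathbb E\,\Phi_k(x-\sigma_{k-1})\le\Pr(B_1+\dots+B_k\le x).$$
For an extremal list $Q=\lceil\sigma_m\rceil$, which proves T4. □

*Proof of T5.* Apply Lemma 2 to the classes of the list. □

*Note:* Since $\mu\ge m/2$, the error term in T5 is $o(\mu)$ as $m\to\infty$, uniformly over profiles. However, the dimension of the extremal lists in T2 grows geometrically with $m$. They leave open the possibility that shuffling helps greatly when $m$ is comparable to $M$. The next theorem rules this out in the worst case.

**Theorem 3.** *Assume A1–A4, and fix $0<\rho<1$ and $0<\epsilon<\rho/3$. For every sufficiently large $M$ there is a list of $O(M^2\log^3M)$ patterns in dimension $M$ such that, under every blind schedule,*
$$\Pr\big(Q\ge(\rho-3\epsilon)M\big)\ge1-\frac{2}{\log M}.$$
*On the other hand, every list in dimension $M$ has $Q\le\lceil\rho(M-1)\rceil$ for every sequence made of complete list presentations.*

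The last assertion follows from T1, because each list presentation completes the collection of at least one more class. The lower bound is proved in three steps.

**Step 1. The list.** Put
$$w=\lceil\log M\rceil,\qquad y=\lceil\sqrt M\rceil,\qquad W=\lceil2Mw\log^2M\rceil .$$
Reserve four disjoint sets of coordinates: $E^0$ and $E^1$ of size $w$, and $Y^0$ and $Y^1$ of size $y$. Apply Lemma 3, with $g=2w-1$, to the remaining $d=M-2w-2y$ coordinates. Write $E_j$ for $E^0$ if $j$ is even and for $E^1$ if $j$ is odd. For each *level* $j=a,\dots,b$, the list contains two kinds of pattern.

- The *seeds* are $F_j\cup E_j\cup Y$. They form two families. In one, $Y$ ranges over $W$ distinct three-element subsets of $Y^0$. In the other, it ranges over $W$ such subsets of $Y^1$. This is possible because $\binom y3\ge W$ for large $M$.
- The *relays* are the $w$ patterns $H_j\cup E_{j-1}\cup(E_j\setminus\{z\})$ with $z\in E_j$.

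There are at most $M(2W+w)=O(M^2\log^3M)$ patterns. A relay of level $j$ has size $\lfloor j/\rho\rfloor$ and hence threshold $j$. A seed of level $j$ has size $j+w+3\le j/\rho$ for large $M$, so its threshold lies between $\rho j$ and $j$. All patterns have size at most $(1-\epsilon/\rho)M$.

Say that a template *belongs to level* $j$ if it contains $F_j$ and is contained in a seed of level $j$. For large $M$ we have $w+3<\delta d$, and the following facts hold.

(a) For a seed of level $j$, a template belonging to any other level fails the vigilance test, by Lemma 3(ii).

(b) For a relay of level $j$, a template belonging to any level other than $j-1$ or $j$ fails the vigilance test, by Lemma 3(iii).

(c) Let $I$ be a pattern of level $j$, and let $V$ belong to level $j$ with $|V\setminus I|\le3$. Then $V$ passes the vigilance test. Its input is at least $j/(j+4)>1-\epsilon/\rho$, so it is searched before every uncommitted node.

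**Step 2. The seeds arrive first.** Let $\mathcal A$ be the event that every seed family has had a member presented before the first relay is presented.

Under a blind schedule, the order of first appearances is uniformly random. We may generate it by sorting independent uniform marks in $(0,1)$, one for each pattern. Put $u=1/(Mw\log M)$. There are at most $Mw$ relays, so the probability that one has a mark below $u$ is at most $1/\log M$. A given seed family has no mark below $u$ with probability $(1-u)^W\le M^{-2}$. Hence
$$\Pr(\mathcal A)\ge1-\frac1{\log M}-\frac2M. \tag{3.4}$$

Consider the trials before the first relay. By (a), the first seed of each level commits a node. By (a) and (c), every later seed of that level is coded by the same node. Its template contains $F_j\cup E_j$ throughout. Once both families have appeared, it equals $F_j\cup E_j$, because $Y^0$ and $Y^1$ are disjoint. On $\mathcal A$, the templates just before the first relay are therefore exactly
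$$F_j\cup E_j,\qquad a\le j\le b.$$

**Step 3. The relays act one level at a time.** Assume $\mathcal A$. We claim that from the first relay onward the templates have the form $V_j=F_j\cup X_j$ with $X_j\subseteq E_j$, one for each level. Suppose this holds before a trial.

A seed of level $j$ is covered by $V_j$ and changes nothing.

Now consider the relay of level $j$ that omits $z$. If $j>a$, it contains $V_{j-1}$, whose size is $j-1+|X_{j-1}|$. When $X_{j-1}\ne\emptyset$, the relay is therefore covered and changes nothing. When $X_{j-1}=\emptyset$, the template $V_{j-1}$ fails the vigilance test. In that case, and also when $j=a$, facts (b) and (c) show that $V_j$ codes the relay. The only effect is to remove $z$ from $X_j$ if it is still there. This proves the claim.

It also shows that $X_j$ remains equal to $E_j$ until $X_{j-1}$ is empty. It then becomes empty exactly when all $w$ relays of level $j$ have been presented since that moment. Consequently $S$ equals the final collection time of the relay groups of levels $a,\dots,b$.

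There are $b-a+1=(\rho-2\epsilon+o(1))M$ such groups, each of size $w\to\infty$. By Lemma 2, their final collection time is at least $(\rho-2\epsilon-o(1))MN$, except with probability $O(M^{-2})$. A union bound with (3.4) completes the proof. □

We collect the consequences as properties of learning in ART1 under assumptions A1–A4.

**P1:** Every list presented in order of nondecreasing size is learned in one presentation, since then $\tau_m=N$.

**P2:** After a single shuffle, every list of $N$ patterns is learned in fewer than $1+N/2$ presentations on average, since $m\le N$. The nested list at $\rho=1$ has mean $(N+1)/2$. Shuffling thus halves the bound of $N$ presentations.

**P3:** For $0<\rho<1$, any profile, and any $t$, consider the largest probability, over lists of any dimension with that profile, of needing more than $t$ presentations. Under a single shuffle it is exactly $\Pr(Q^*>t)$. Under reshuffling it is at least as large.

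**P4:** For fixed $0<\rho<1$, the worst list in dimension $M$ needs $(\rho+o(1))M$ presentations, whether we take its worst order or its mean under a single shuffle or reshuffling. Since $\rho$ may be close to $1$, no blind schedule improves the vigilance-independent bound $M-1$ by a constant factor.

## 4 Conclusion

For ART1 with fast learning, small $L$, and $0<\rho<1$, the worst-case convergence time for a given profile is exactly the time needed to collect the threshold classes in increasing order. Sorting the list by size achieves this in one presentation. Among schedules that do not inspect the patterns, shuffling once is asymptotically optimal in the worst case as the number of classes grows. When only the dimension is restricted, even this schedule is no faster to first order than the worst order.

Two questions remain open. First, both constructions require $\rho<1$. At $\rho=1$, our results place the worst-case mean under a single shuffle only between $M/2$ and $M-1$. Second, T3 shows that lists which need $(\rho-o(1))M$ presentations in almost every order must have $N/M\to\infty$, while Theorem 3 uses $O(M^2\log^3M)$ patterns. We do not know how short such lists can be.
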